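\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{times}
\usepackage{algorithm}
\usepackage{algorithmic}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\Alg}[1]{{\mathsf{Alg}}^{\mathrm{#1}}}
\newcommand{\R}{\mathrm{R}}
\newcommand{\I}{\mathrm{I}}
\newcommand{\ii}{\mathbf{i}}

\title{First-Quadrant Complex-Demand Knapsack and Incentives:\\ A Short Proof of the Factor One Half}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the \emph{complex-demand knapsack problem} (C-KP), each item has a value and a demand in the first quadrant of the complex plane, and the magnitude of the total selected demand is bounded. Yu and Chau proved that any $\rho$-approximation for ordinary knapsack yields a $\rho/2$-approximation for C-KP. We prove their theorem, for the same algorithm, from one observation: among three or more sets, the two lightest carry at most two thirds of the weight.

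The argument needs only $\sqrt2\le 3/2$, and the slack in this inequality is enough to round all demands to integers of size $O(n)$, where $n$ is the number of items. For single-minded agents with private demands and values, the textbook dynamic program then gives a truthful $1/2$-approximation whose allocation takes $O(n^2)$ arithmetic operations. This removes both the $\epsilon$ and the monotone FPTAS from the truthful $(1/2-\epsilon)$-approximation of Yu and Chau. Both proofs are self-contained.
\end{abstract}

\section{Introduction}

A device in an alternating current (AC) system draws active and reactive power, which together form a complex number. A generator limits the magnitude of the sum of these numbers. Choosing the most valuable set of devices to serve is therefore a knapsack problem with a quadratic constraint. When the devices belong to selfish agents, the operator also needs payments under which nobody gains by lying about a demand or a value.

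Yu and Chau \cite{YC} studied both questions for demands in the first quadrant, under the name \emph{complex-demand knapsack problem} (C-KP). Their main theorem reduces C-KP to the one-dimensional knapsack problem (1-KP) at the loss of a factor of two. The purpose of this paper is to give a simpler proof of that theorem and of its truthful counterpart.

\smallskip
\noindent{\bf Related Work\ }
The proof in \cite{YC} divides the feasible quarter disk into a triangle and a circular segment. It treats three cases, according to where the optimal sum and its summands lie, and the last case needs a subset-sum lemma with cases of its own. Truthfulness is then obtained from two outside results: the monotone FPTAS for 1-KP of Briest, Krysta and V\"ocking \cite{BKV}, and the payment theorem for single-minded agents \cite{LOS,BKV}. The payments are found by binary search, for integer values.

Better ratios are now known, by heavier methods. Chau, Elbassioni and Khonji \cite{CEK} gave a PTAS based on enumeration and polygonal approximation, and made it truthful when the demands lie within an angle $\pi/2-\delta$ for a fixed $\delta>0$. Elbassioni and Nguyen \cite{EN} gave a PTAS based on enumeration, convex programming and LP rounding. For a general convex quadratic packing constraint, Klimm et al.\ \cite{KPRS} reach a ratio of about $0.618$, and about $0.086$ with a monotone algorithm. The greedy algorithm of Karapetyan et al.\ \cite{KKCEZ} is elementary, but its guarantee on the whole quadrant is only $1/(2\sqrt2)$. On the negative side, C-KP has no FPTAS unless P = NP \cite{W,YC}.

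Several of our ingredients are borrowed. The projection, the truncation of large demands, and the plan of cutting an optimum in two come from \cite{YC}. Our merging step is a form of the folklore bin packing argument that two bins which fit together can be combined. Rounding demands up, optimizing exactly and charging VCG payments is the maximal-in-range method \cite{NR}. Dobzinski and Nisan \cite{DN} used it in this form for multi-unit auctions, and it is used in \cite{CEK} for C-KP, among other things to reach the optimal value with a $(1+\epsilon)$ violation of capacity. What we add is that merging handles all cases of \cite{YC} at once and also absorbs the rounding error, with no further loss of value and no violation of capacity.

\smallskip
\noindent{\bf Our Results\ }
All results concern first-quadrant demands. Section~\ref{sec:alg} proves the main theorem \cite[Theorem 3.1]{YC}, for every subroutine and every $\rho\in(0,1]$. Section~\ref{sec:truth} gives a deterministic truthful $1/2$-approximation for single-minded agents, with an explicit payment formula. This strengthens \cite[Corollary 4.3]{YC}. Neither proof relies on a cited result.

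Two short sections cover the remaining results of \cite{YC}. Section~\ref{sec:hard} excludes an FPTAS, unless P = NP, by a reduction that uses only integers. Section~\ref{sec:gen} derives the ratio $\rho/2$ for the generalized problem GC-KP from a $\rho$-approximation for three-dimensional knapsack.

\section{Preliminaries}

\subsection{The Knapsack Problems}
Let $K=\{1,\dots,n\}$ be the set of items. For numbers $x_k$ indexed by items, write $x(S)=\sum_{k\in S}x_k$. Item $k$ has a value $v_k>0$ and a demand $d_k=d_k^\R+\ii d_k^\I$ with $d_k^\R,d_k^\I\ge0$. Given a capacity $C>0$, the problem is
\[
\text{(C-KP)}\qquad \max\{\,v(S): S\subseteq K,\ |d(S)|\le C\,\}.
\]
GC-KP adds the constraints $d^\R(S)\le C^\R$ and $d^\I(S)\le C^\I$. In $m$-KP, the constraints are instead $m$ linear inequalities with nonnegative coefficients. Statements about running time assume rational input.

\subsection{Approximation Algorithm}
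Throughout, $S^*$ is an optimal solution. For $0<\rho\le1$, a \emph{$\rho$-approximation} always returns a feasible $S$ with $v(S)\ge\rho\,v(S^*)$. A PTAS achieves $\rho=1-\epsilon$ in polynomial time for each fixed $\epsilon>0$. An FPTAS does so in time that is also polynomial in $1/\epsilon$.

\subsection{Incentive Compatibility}
Write $z\le z'$ when $z^\R\le z'^\R$ and $z^\I\le z'^\I$. Agent $k$ knows $(d_k,v_k)$ privately and may report any first-quadrant demand and any positive value. A \emph{mechanism} assigns him an amount of power $z$ and a payment $p$. The agent is \emph{single-minded}: his utility is $v_k-p$ if $z\ge d_k$, and $-p$ otherwise. The mechanism is \emph{truthful} if the true report maximizes each agent's utility, whatever the others report. It is \emph{individually rational} if the true report never gives negative utility.

\section{Approximation Algorithm for C-KP}\label{sec:alg}

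\subsection{Basic Idea}
Give item $k$ the \emph{weight} $w_k=(d_k^\R+d_k^\I)/C$. Since $x^2+y^2\le(x+y)^2\le2(x^2+y^2)$ for $x,y\ge0$, every set $S$ satisfies
\begin{equation}\label{eq:norm}
|d(S)|\ \le\ C\,w(S)\ \le\ \sqrt2\,|d(S)|.
\end{equation}
Call a set \emph{light} if its weight is at most $1$, and an item \emph{heavy} if its weight exceeds $1$. By \eqref{eq:norm}, light sets are feasible, and feasible sets weigh at most $\sqrt2<3/2$. This is all the geometry we need.

\subsection{Approximation Algorithm}
An item with $|d_k|>C$ belongs to no feasible set, so in this section we assume that such items have been deleted. Let $\Alg{1d}$ be an algorithm for 1-KP.

\begin{algorithm}[H]
\caption{$\Alg{a}$ (Yu and Chau \cite{YC})}
\begin{algorithmic}[1]
\STATE Let $S_1$ be the output of $\Alg{1d}$ on weights $w_k$, values $v_k$ and capacity $1$.
\STATE Let $S_2$ consist of a most valuable heavy item ($S_2=\emptyset$ if there is none).
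\STATE Return the more valuable of $S_1$ and $S_2$.
\end{algorithmic}
\end{algorithm}

In \cite{YC} the weights and the capacity are both multiplied by $C/\sqrt2$. The same sets fit in the knapsack, so the analysis applies to either scaling.

\subsection{Analysis}

\begin{theorem}[{\cite[Theorem 3.1]{YC}}]\label{thm:main}
For every $\rho$-approximation $\Alg{1d}$ for 1-KP, the algorithm $\Alg{a}$ achieves ratio $\rho/2$ for C-KP with first-quadrant demands.
\end{theorem}

We use the following lemma, which puts no bound on individual weights.

\begin{lemma}\label{lem:merge}
A finite set of items with nonnegative weights of total at most $\frac32B$ can be partitioned into at most two blocks, each of which is a single item or has weight at most $B$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The output $S$ is light or a single item, so it is feasible. By \eqref{eq:norm}, $w(S^*)\le3/2$. Lemma~\ref{lem:merge} therefore splits $S^*$ into at most two blocks, each a light set or a heavy item. A light set has value at most $v(S_1)/\rho$, and a heavy item has value at most $v(S_2)$. Both bounds are at most $v(S)/\rho$, so $v(S^*)\le2v(S)/\rho$.
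\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:merge}]
Start with each item in its own block. While there are at least three blocks, merge the two lightest. They carry at most two thirds of the total weight, so every merged block weighs at most $B$.
\end{proof}

\section{Truthful Approximation Algorithm for C-KP}\label{sec:truth}

\subsection{Basic Idea}
Lemma~\ref{lem:merge} tolerates a total weight of $3/2$, while a feasible set weighs at most $\sqrt2<17/12$. We can spend the spare $1/12$ on rounding each weight up to a multiple of $1/(12n)$. The rounded knapsack problem is small enough to solve exactly, and exact optimization is easy to make truthful.

\subsection{Approximation Algorithm}
Let $N=12n$, where $n$ counts all agents, so that $N$ does not depend on the reports. Define the \emph{size} of a first-quadrant demand $z$ by
\[
\sigma(z)=
\begin{cases}
\min\{N,\ \lceil N(z^\R+z^\I)/C\rceil\} & \text{if } |z|\le C,\\
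N+1 & \text{otherwise.}
\end{cases}
\]
The function $\sigma$ is nondecreasing and vanishes exactly at $z=0$. Let $s_k$ be the size of the demand reported by agent $k$. Put
\[
F_k(c)=\max\{v(T): T\subseteq K\setminus\{k\},\ s(T)\le c\},
\qquad
\pi_k(z)=F_k(N)-F_k(N-\sigma(z)),
\]
using the reported values, with $F_k(-1)=-\infty$. The \emph{price} $\pi_k(z)$ is the value that the other agents lose when room is made for $z$.

\begin{algorithm}[H]
\caption{$\Alg{r}$, on reports $(d_k,v_k:k\in K)$}
\begin{algorithmic}[1]
\STATE Find a set $S$ maximizing $v(S)$ subject to $s(S)\le N$, breaking ties in any way.
\STATE Give each $k\in S$ the amount $d_k$ and charge $\pi_k(d_k)$. All other agents receive and pay $0$.
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:truth}
For single-minded agents with first-quadrant demands, $\Alg{r}$ is a truthful and individually rational $1/2$-approximation for C-KP, with nonnegative payments. It runs in polynomial time: the allocation, and each payment, takes $O(n^2)$ arithmetic operations.
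\end{theorem}

\begin{proof}
\emph{Feasibility.} If some $k\in S$ has size $N$, the other members have size $0$, so $|d(S)|=|d_k|\le C$. Otherwise $Nw_k\le s_k$ for all $k\in S$, so $S$ is light.

\emph{Ratio.} Every item of $S^*$ has size at most $N$, and by \eqref{eq:norm},
\[
s(S^*)\ \le\ Nw(S^*)+n\ \le\ 12\sqrt2\,n+n\ \le\ 18n\ =\ \tfrac32N.
\]
Lemma~\ref{lem:merge} splits $S^*$ into at most two blocks of size at most $N$. Each is a candidate in Step 1, so $v(S^*)\le2v(S)$.

\emph{Incentives.} Fix the reports of all agents except $k$, and let $(d_k,v_k)$ be his true type. The function $\pi_k$ is independent of his report and nondecreasing, with $\pi_k(0)=0$. Put $g=v_k-\pi_k(d_k)$. Whatever he reports, he receives some $z$ and pays $\pi_k(z)\ge0$. His utility is thus at most $g$ if $z\ge d_k$, and at most $0$ otherwise.

If he tells the truth, the best candidate containing $k$ has value $v_k+F_k(N-\sigma(d_k))$, and the best candidate without $k$ has value $F_k(N)$. The difference is $g$. Either he is selected, and then $g\ge0$ is his utility, or he is rejected, and then $g\le0$ and he pays nothing. So the truth attains the upper bound $\max\{g,0\}$.

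\emph{Running time.} Let $V(j,c)$ be the best value of a subset of $\{1,\dots,j\}$ of size at most $c$. Then
\[
V(j,c)=\max\{V(j-1,c),\ v_j+V(j-1,c-s_j)\},
\]
with $V(0,c)=0$ for $c\ge0$ and $V(j,c)=-\infty$ for $c<0$. Filling the table for $0\le c\le N$ and tracing back $S$ takes $O(nN)=O(n^2)$ operations on sums of input values. The same table without item $k$ gives $F_k$.
\end{proof}

\noindent{\bf Remark.}
Theorems 4.1 and 4.2 of \cite{YC} concern the variant $\Alg{b}$, which assumes $|d_k|\le C$ and runs $\Alg{1d}$ on the weights $\min\{w_k,1\}$ with capacity $1$. They follow in the same way. A set that fits is light, or is one heavy item together with zero demands, so it is feasible. Each block in the proof of Theorem~\ref{thm:main} fits, so the ratio is $\rho/2$. Finally, suppose that $\Alg{1d}$ is \emph{monotone}, meaning that a selected item stays selected when its demand falls and its value rises. Then so is $\Alg{b}$, because $\min\{w_k,1\}$ is nondecreasing in $d_k$.

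\section{Inapproximability for C-KP}\label{sec:hard}

The NP-complete \textsc{equipartition} problem \cite{GJ} asks, for positive integers $b_1,\dots,b_n$ with $n=2m$ and sum $W$, whether some $m$ of them sum to $W/2$. As in \cite{YC}, we place the sums of $m$ demands on a tangent to the capacity circle. Choosing the point of tangency in the direction $3+4\ii$ avoids square roots.

\begin{theorem}[\cite{W,YC}]
If $\mathrm{P}\ne\mathrm{NP}$, then C-KP has no FPTAS, even with unit values, an integer capacity, and first-quadrant demands with integer coordinates.
\end{theorem}

\begin{proof}
Let $u_k=nb_k-W$ and $M=2nW$, and set
\[
v_k=1,\qquad d_k=(3+4\ii)(M+\ii u_k),\qquad C=5Mm.
\]
Since $|u_k|\le M/2$, the coordinates $3M-4u_k$ and $4M+3u_k$ of $d_k$ are positive integers. For every set $S$,
\[
|d(S)|^2=25\bigl(M^2|S|^2+u(S)^2\bigr).
\]
Hence a set with $|S|\ge m$ is feasible exactly when $|S|=m$ and $u(S)=0$, that is, when $|S|=m$ and $b(S)=W/2$. The optimum is therefore $m$ on yes-instances and at most $m-1$ on no-instances. An FPTAS with $\epsilon=1/n$ returns a value of at least $m-\frac12$ on the former, and so decides \textsc{equipartition} in polynomial time.
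\end{proof}

\section{Approximation Algorithm for GC-KP}\label{sec:gen}

The algorithm $\Alg{c}$ of \cite{YC} differs from $\Alg{a}$ in two places. It obtains $S_1$ from an algorithm $\Alg{3d}$ for 3-KP, run with the constraints $w(S)\le1$, $d^\R(S)\le C^\R$ and $d^\I(S)\le C^\I$. It chooses $S_2$ among the heavy items that are feasible for GC-KP on their own.

\begin{theorem}[{\cite[Theorem 6.1]{YC}}]
For every $\rho$-approximation $\Alg{3d}$ for 3-KP, the algorithm $\Alg{c}$ achieves ratio $\rho/2$ for GC-KP with first-quadrant demands.
\end{theorem}

\begin{proof}
The set $S_1$ is feasible by \eqref{eq:norm}, and $S_2$ by its choice. Split $S^*$ into at most two blocks as in Theorem~\ref{thm:main}. The blocks are subsets of $S^*$, so they are feasible. A light block thus has value at most $v(S_1)/\rho$, and a block consisting of a heavy item has value at most $v(S_2)$. Hence $v(S^*)\le2\max\{v(S_1),v(S_2)\}/\rho$.
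\end{proof}

\section{Conclusions and Future Work}

For first-quadrant demands, the factor one half follows from $\sqrt2<3/2$ and from merging the two lightest blocks. The gap between these two constants pays for rounding, after which truthfulness needs no approximation scheme.

The factor cannot be improved for the algorithms considered here. Two items of equal value with demands $0.6\,C$ and $0.6\,C\,\ii$ are feasible together, but they weigh $1.2$, so at most one is selected. It would be interesting to know whether an equally simple truthful mechanism can beat $1/2$ with $O(n^2)$ operations.

\end{document}
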